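# Convex Programming and Unique Sink Orientations: A Superpolynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Every continuously differentiable, strongly convex function on $\mathbb{R}^n$ induces a *unique sink orientation* of the $n$-cube, whose sink yields the minimizer of the function over the nonnegative orthant. This fact underlies the reduction of linear programming (LP) to sink finding by Gärtner and Schurr.

We show that every randomized algorithm that sees only edge directions needs $n^{\Omega(\log n/\log\log n)}$ vertex evaluations to find the sink of such an orientation, even if the function is smooth. The same bound holds for orientations of the $n$-cube that are inherited from LP-induced orientations of exponentially larger dimension. Our hard functions are not quadratic, and the complexity of LP-induced orientations themselves is not settled here.

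## 1 Introduction

We study convex programs of the form

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\ge 0,\end{array}\tag{1.1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable and *strongly convex*, meaning that $f(x)-\eta\|x\|^2$ is convex for some $\eta>0$. For $J\subseteq[n]$, let $x^*(J)$ minimize $f$ among the vectors that vanish outside $J$. Gärtner and Schurr [6] showed that the signs of these $2^n$ candidate solutions define a *unique sink orientation* (USO) of the $n$-cube, and that the candidate at the sink solves (1.1). By applying this to a quadratic function, they obtained a USO from any linear program.

Their aim was a fast combinatorial algorithm for LP: one that jumps between cube vertices and learns only the directions of the incident edges. A strongly polynomial LP algorithm has since been found by OpenAI, using numerical methods (see [7]). Whether sink finding can achieve the same is still open [2].

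For general USO, it cannot. Schurr and Szabó proved an almost quadratic deterministic lower bound [8], which Batziou, Fearnley, Hollender and Savani raised to an almost cubic one [3]. Baligács, Disser and Mosis showed that even randomized algorithms need $n^{\Omega(\log n)}$ vertex evaluations [2]. Their instances are built combinatorially, and they point out that these need not be realizable by linear complementarity problems.

A polynomial algorithm would therefore have to use the geometric origin of the orientation. There is evidence that geometry matters. Orientations from convex quadratic functions have combinatorial properties that general USO lack [4], and within one family of hard USO, the realizable members are much easier than the others [10]. The first property to try is convexity, since it is the reason why the reduction produces a USO at all. We show that it is not enough. Let

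$$q(n)=n^{\ln n/(1000\ln\ln n)}.$$

**Theorem 1.1.** *For all large $n$, there is a distribution on infinitely differentiable, strongly convex functions $f:\mathbb{R}^n\to\mathbb{R}$ with the following property. Every randomized algorithm that makes at most $q(n)$ vertex evaluations in the USO induced by $f$ outputs its sink with probability at most $\exp(-n^{1/6})$.*

Recursive methods such as the product algorithm [9] work with *inherited* orientations, obtained by collapsing parallel faces to their sinks. Our instances can also be produced from linear programs in this way.

**Theorem 1.2.** *The same lower bound holds for a distribution on USO of the $n$-cube that are inherited from the USO induced by linear programs with at most $2^n+n+1$ variables.*

Hence no class of USO that contains the LP-induced ones and is closed under inheritance admits polynomial sink finding. The scope of the two theorems is as follows.

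- They are unconditional. The algorithm may jump freely and use unlimited computation.
- A vertex evaluation reveals edge directions only, and no numerical values.
- The hard functions are not quadratic. We do not obtain a lower bound for LP-induced USO in terms of the number of LP variables.

From [2] we take three ideas: a recursive hierarchy of hidden random blocks of coordinates, the rule that a vertex proceeds by the first block to which it is close, and the observation that many outgoing edges will hit every hidden block. The operation used there to assemble the pieces, face replacement, is not known to preserve convexity, and we do not use it.

Convexity imposes two extra conditions. The vertices must have an order that is compatible with the orientation, and the edge directions must extend to vectors that satisfy an inequality for every pair of vertices. We meet the first condition with a procedure whose decisions are monotone. We meet the second with weights that depend on a random set which the algorithm never sees. We prescribe the directions only at typical vertices, and the theorem of Gärtner and Schurr completes them to a USO.

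The paper is organized as follows. Section 2 recalls the orientations we deal with. Section 3 gives a criterion under which prescribed edge directions come from a convex function. Section 4 describes the construction, and Section 5 verifies the criterion for it. Section 6 proves the lower bound, and Section 7 discusses open questions.

## 2 Unique sink orientations

**Definition 2.1.** *A* unique sink orientation *is an orientation of the edges of the $n$-cube in which every nonempty face has exactly one sink.*

We identify cube vertices with sets $J\subseteq[n]$. The *target* $T(J)$ of $J$ is the set of coordinates $i$ for which the $i$-edge at $J$ points to its endpoint containing $i$. A *vertex evaluation* returns $T(J)$. The sink is the only vertex with $T(J)=J$.

Let $\mathbb{R}^J$ be the space of vectors that vanish outside $J$. A point $x\in\mathbb{R}^J$ equals $x^*(J)$ if and only if $\nabla f(x)$ vanishes on $J$. We use the following result [6, Lemma 4.1, Theorem 4.1 and its proof].

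**Theorem 2.1.** *Let $f$ be continuously differentiable and strongly convex. The targets*

$$T(J)=\{i\in J\mid x^*(J)_i>0\}\cup\{i\notin J\mid \nabla f(x^*(J))_i<0\}$$

*define a USO. If $S$ is the sink of the face $\{K\mid I\subseteq K\subseteq J\}$, then $x^*(S)$ minimizes $f$ subject to $x\in\mathbb{R}^J$ and $x_i\ge0$ for $i\in J\setminus I$.*

We call this the USO *induced* by $f$. The USO induced by the linear program $\max\{c^Tx\mid Ax=b,\ x\ge0\}$ is the one induced by

$$\|Ax-b\|^2-2\varepsilon c^Tx+\varepsilon^2\|x\|^2$$

for all sufficiently small $\varepsilon>0$. It is defined for every input $(A,b,c)$, feasible or not [6, Lemma 5.1].

Finally, consider a USO on the coordinates $[n']\supseteq[n]$. For $J\subseteq[n]$, let $\hat J$ be the sink of the face $\{K\mid K\cap[n]=J\}$. The targets $T(\hat J)\cap[n]$ define a USO of the $n$-cube, the *inherited* orientation [9].

## 3 Convex interpolation

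Suppose that $x^*(J)\ne x^*(K)$ and $f(x^*(J))\le f(x^*(K))$. Strict convexity gives $\nabla f(x^*(K))^Tx^*(J)<0$, and only coordinates in $J\setminus K$ contribute to this product. Our first lemma says that such inequalities are also sufficient. Its rescaling argument is of the kind used for Afriat's theorem [1].

**Lemma 3.1.** *Let $\mathcal G$ be a set of vertices with a total order $\prec$. For $J\in\mathcal G$, let $s_J\in\mathbb{R}^n$ have nonzero entries, and assume that*

$$\sum_{i\in J\setminus K}s_J(i)\,s_K(i)>0\qquad\text{whenever }K\prec J.\tag{3.2}$$

*Then the targets $T(J)=\{i\mid s_J(i)>0\}$, $J\in\mathcal G$, all occur in*

*(i) a USO induced by an infinitely differentiable, strongly convex function;*

*(ii) a USO inherited from the USO of a linear program with $|\mathcal G|+n+1$ variables.*

*Proof.* We may assume that $\mathcal G$ is nonempty, with elements $J_1\prec\dots\prec J_p$. Let $x_a$ equal $s_{J_a}$ on $J_a$ and zero elsewhere. Let $g_a$ equal $-s_{J_a}$ outside $J_a$ and zero on $J_a$. Then $g_a^Tx_a=0$, and $g_a^Tx_c<0$ for $a<c$.

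For $c=1,\dots,p$ in turn, scale $x_c$ up and $g_c$ down by positive factors until

$$g_a^Tx_c<a-c\quad\text{and}\quad g_c^Tx_a<1\qquad\text{for all }a<c.$$

For small $\eta>0$, the functions

$$h_a(x)=-a+g_a^Tx+\eta\|x-x_a\|^2$$

then satisfy $h_a(x_c)<-c=h_c(x_c)$ for all $a\ne c$. Write $h_a(x)=\eta\|x\|^2+\ell_a(x)$ with $\ell_a$ affine.

(i) The function $\max_a h_a$ is strongly convex and equals $h_c$ near $x_c$. Convolve it with a smooth, even, nonnegative kernel of integral one and small support. The result $f$ is smooth and strongly convex, and near $x_c$ it differs from $h_c$ by a constant. Thus $\nabla f(x_c)=g_c$, so $x^*(J_c)=x_c$, and the target is as claimed.

(ii) Add a common constant to the $\ell_a$ so that $\ell_c(x_c)>0$ for all $c$. For small $\delta>0$, consider the strongly convex quadratic function

$$F(x,t,z)=\eta\|x\|^2+t+\delta t^2+\frac1\delta\sum_{a=1}^p(\ell_a(x)-t+z_a)^2 .$$

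Fix $c$. The linear equations $\lambda=1+2\delta t$ and $t=\ell_c(\lambda x_c)-\delta\lambda/2$ have a solution $(\lambda,t)$ that tends to $(1,\ell_c(x_c))$ as $\delta\to0$. Put $x=\lambda x_c$, $z_c=0$, and $z_a=t-\ell_a(x)>0$ for $a\neq c$.

At this point, $\nabla_xF=\lambda g_c$ and $\partial F/\partial z_c=\lambda>0$, while all other partial derivatives vanish. So the point minimizes $F$ subject to $x\in\mathbb{R}^{J_c}$, $t\ge0$, $z\ge 0$. By Theorem 2.1, the inherited target of $J_c$ is as claimed.

Up to a constant, $F(\xi)=\|A\xi-b\|^2$ for suitable $A,b$, where $\xi=(x,t,z)$. The signs that determine these targets are strict, so they persist when $\varepsilon^2\|\xi\|^2$ is added for small $\varepsilon$. The linear program with data $(A,b,\mathbf 0)$ therefore proves (ii). ∎

Next we replace (3.2) by a combinatorial condition. Suppose we are given a set $\Pi\subseteq[n]$, and for each $J\in\mathcal G$ a set $T(J)$ and a *depth* function $d_J:[n]\to\{1,2,\dots\}$.

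**Definition 3.1.** *A coordinate $i\in J\setminus K$ is a* witness *for $(J,K)$ if $T(J)$ and $T(K)$ agree at $i$, and a* conflict *otherwise. A witness $i$ is* heavy *if $T(J)$ also agrees with $\Pi$ at $i$. It is* early *if*

$$\max(d_J(i),d_K(i))<\min(d_J(j),d_K(j))$$

*for every conflict $j$.*

If there are no conflicts, every witness is early.

**Lemma 3.2.** *Suppose that $(J,K)$ has a heavy or an early witness whenever $K\prec J$. Then conclusions (i) and (ii) of Lemma 3.1 hold for the given sets $T(J)$.*

*Proof.* Let $\omega_d=(2n)^{-3^d}$. Make $s_J(i)$ positive exactly for $i\in T(J)$. Give it absolute value $1$ if $T(J)$ agrees with $\Pi$ at $i$, and $\omega_{d_J(i)}$ otherwise.

Witnesses contribute positive terms to (3.2). At a conflict $j$, exactly one of the two targets agrees with $\Pi$, so its term has absolute value at most $\omega_{\min(d_J(j),d_K(j))}$. A heavy witness contributes $1>n\omega_1$. An early witness whose larger depth is $d$ contributes at least $\omega_d^2>n\omega_{d+1}$. In both cases, the sum is positive. ∎

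## 4 The construction

From now on, $n$ is large. We set

$$k=\Big\lfloor\frac{\ln n}{40\ln\ln n}\Big\rfloor,\qquad m=\lceil n^{1/20}\rceil,\qquad r=2m,\qquad \Delta=n^{3/5},$$

$$\varphi=\frac1{16k},\qquad \rho=\frac{\varphi}{r},\qquad \gamma=\frac{\varphi}{64\ln n},\qquad \theta_\ell=\gamma^\ell\rho n .$$

Since $1/\gamma\le\ln^3n$, we have $\gamma^k\ge n^{-3/40}$ and $\theta_k\ge n^{7/8-o(1)}$.

**Blocks and demands.** Take a tree whose root has *level* $k$. Every node of level $\ell\ge2$ has $m$ ordered children of level $\ell-1$, and nodes of level $1$ are leaves.

Each node $N$ has $2r$ disjoint *blocks*

$$B_1^+(N),\dots,B_r^+(N),\ B_1^-(N),\dots,B_r^-(N)\subseteq[n].$$

Every coordinate joins each block with probability $\rho$, and no block with the remaining probability. These choices are independent for all coordinates and nodes. Let $P^+(N)$ and $P^-(N)$ be the unions of the blocks of the respective sign. A block of level $\ell$ has *tolerance* $\theta_\ell$.

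The $+$*demands* of $N$ are its $+$blocks, together with the sets $D\cap P^+(N)$ for all $+$demands $D$ of its parent. The $-$demands are defined in the same way. Every demand $D$ stems from one block and keeps that block's tolerance, denoted by $\theta(D)$. All $\pm$demands of $N$ lie in $P^\pm(N)$.

**States and tests.** We compute $T(J)$ by a procedure, the *run* of $J$. Its *state* consists of an integer $b$, the *bias*, and disjoint sets $F^+,F^-$ of *frozen* coordinates. Coordinates in $F^+$ will belong to $T(J)$, and those in $F^-$ will not. The sets

$$X^+=[n]\setminus(J\cup F^-),\qquad X^-=J\setminus F^+$$

contain the coordinates that may still become outgoing edges of $J$. The *excess* of a $\pm$demand $D$ is

$$e^\pm(D)=\frac{|D\cap X^\pm|-\theta(D)}{\Delta}\mp b .\tag{4.3}$$

For a number $\mu$, the *margin*, $\mathrm{Test}(N,\mu)$ computes the excess of every demand of $N$. It *passes* if some $+$demand and some $-$demand both have excess at most $\mu$. Otherwise it *fails*.

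**The run.** Start with $F^+=F^-=\emptyset$ and $b=\mu=0$. If $\mathrm{Test}(\text{root},0)$ passes, $J$ is *discarded* and receives no target. Otherwise, call $\mathrm{Visit}(\text{root})$.

> $\mathrm{Visit}(N)$:
>
> 1. If $\mathrm{Test}(N,\mu+1)$ passes, stop. Otherwise increase $\mu$ by $4$.
> 2. For each child $C$ of $N$, in order:
>    - (a) If $\mathrm{Test}(C,\mu+9r)$ fails, increase $\mu$ by $9r$ and go to $\mathrm{Visit}(C)$, never to return.
>    - (b) Perform $+$rounds for $B_1^+(C),\dots,B_r^+(C)$, and then $-$rounds for $B_1^-(C),\dots,B_r^-(C)$.
>    - (c) Perform a $+$round and then a $-$round for the set $[n]$.
> 3. Stop.

> A $\pm$*round* for a set $B$, during $\mathrm{Visit}(N)$:
>
> - (i) If the round is active, add the unfrozen coordinates of $B$ to $F^\pm$ and replace $b$ by $b\mp1$.
> - (ii) If $\mathrm{Test}(N,\mu)$ passes, undo (i) and stop.
> - (iii) If $\mathrm{Test}(N,\mu+1)$ passes, stop.
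> - (iv) Increase $\mu$ by $4$. The round is now *completed*. If it is an active round of step 2(b) and $e^\pm(B)\le0$, the block $B$ is *matched*.

A round of step 2(b) is *active* unless an earlier block of $C$ with the same sign was matched. A round of step 2(c) is called a *cap round*. It is active if more than $r$ rounds of step 2(b) with its sign have been active during the current visit.

When the run stops during $\mathrm{Visit}(N)$, we set

$$T(J)=F^+\cup\big(P^+(N)\setminus F^-\big).\tag{4.4}$$

Informally, a vertex gets past a child $C$ only if it is close to blocks of $C$ of both signs. To learn these blocks, an algorithm has to work through the subtree of $C$. The cap rounds prevent it from exploring later nodes with almost all coordinates frozen. The bias and the pairs of consecutive tests serve to make the construction convex.

A run has at most $km(2r+2)=n^{1/10+o(1)}$ rounds. Its margins and biases are also at most $n^{1/10+o(1)}$ in absolute value. Hence every bound with which a number $|D\cap X^\pm|$ is compared lies in the interval

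$$\big[\theta(D)/2,\ 3\theta(D)/2\big].\tag{4.5}$$

We call a set $D\cap X^\pm$ *counted* by the run if the run computes the corresponding excess. A run performs at most $n$ tests and counts at most $n^2$ sets.

Three properties can be read off the procedure.

- (R1) The sequence of tests and rounds depends only on the outcomes of earlier tests. It does not depend otherwise on which rounds are active.
- (R2) The last failed test of a run is a test of the node at which the run stops, and the run stops in the state that it had during this test.
- (R3) From one failed test to the next, the margin grows by at least $1$ plus the absolute change of the bias.

We call $J$ *low* if, in its last failed test, all $+$demands have excess above the margin. Otherwise, all $-$demands do, and we call $J$ *high*.

**Lemma 4.1.** *Suppose that the run of $J$ fails $\mathrm{Test}(N,\mu)$ with bias $b$. Let $\epsilon=0$ if this is its last failed test, and $\epsilon=1$ otherwise.*

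*(i) If $J$ is low, every $+$demand $D$ of $N$ contains a counted set $Y\subseteq T(J)\setminus J$ with $|Y|>\theta(D)+\Delta(\mu+b+\epsilon)$.*

*(ii) If $J$ is high, every $-$demand $D$ of $N$ contains a counted set $Y\subseteq J\setminus T(J)$ with $|Y|>\theta(D)+\Delta(\mu-b+\epsilon)$.*

*In particular, $T(J)\ne J$ for every vertex that is not discarded.*

*Proof.* Let the last failed test be $\mathrm{Test}(N',\mu')$, with bias $b'$. Then $N'$ is $N$ or a descendant of $N$, so $D$ contains a demand $D'$ of $N'$ with the same sign and tolerance. By (R3), $\mu'\pm b'\ge\mu\pm b+\epsilon$.

Take $Y=D'\cap X^\pm$ in that last test. It has the required size by (4.3). It is contained in $T(J)\setminus J$, respectively in $J\setminus T(J)$, by (R2) and (4.4). The final statement follows from (4.5). ∎

## 5 The construction is convex

Fix the blocks and a set $\Pi\subseteq[n]$. A set $Y$ is *balanced* if $\big||Y|-2|Y\cap\Pi|\big|\le\Delta/2$. For balanced sets $Y$ and $Y'$,

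$$|Y|>|Y'|+\Delta\quad\Longrightarrow\quad Y\setminus Y'\text{ meets both }\Pi\text{ and }[n]\setminus\Pi .\tag{5.6}$$

A vertex is *good* if it is not discarded and all sets counted by its run are balanced. Let $\mathcal G$ be the set of good vertices.

**The order.** We define $\prec$ on $\mathcal G$ by the first of the following rules that applies.

1. Low vertices precede high ones.
2. Consider the first test at which the outcomes of two runs differ. Among low vertices, the one that fails comes first. Among high vertices, the one that passes comes first.
3. The smaller final bias comes first.
4. The smaller cardinality comes first.

Remaining ties are broken arbitrarily.

**The depths.** Suppose that the run of $J$ completes $t$ rounds and stops during $\mathrm{Visit}(N)$. Note that $t+1<n$.

- A coordinate that becomes frozen in the $t'$-th round, $t'\le t$, has depth $t'$.
- If the run stops in step 1, the unfrozen coordinates of $P^+(N)$ (if $J$ is low) or of $P^-(N)$ (if $J$ is high) have depth $t+1$.
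- If the run stops within an active round, let $W$ consist of the coordinates outside $P^+(N)$ that step (i) of this round adds to $F^+$, and the coordinates in $P^+(N)$ that it adds to $F^-$. They have depth $n+1$, whether or not (i) is undone.
- All other coordinates have depth $n$.

**Theorem 5.1.** *If $J,K\in\mathcal G$ and $K\prec J$, then $(J,K)$ has a heavy or an early witness.*

*Proof.* Let $J\neq K$ be good, and assume that $(J,K)$ has no such witness. We show that $J\prec K$.

By (R1), we can follow the two runs side by side until a test has different outcomes, or both stop. Subscripts distinguish the two states. We claim that during this time,

$$\begin{array}{l}\text{every $+$round that is active for $K$ is active for $J$, and}\\ \text{every $-$round that is active for $J$ is active for $K$.}\end{array}\tag{5.7}$$

As long as (5.7) holds, induction on the rounds gives

$$F_K^+\subseteq F_J^+,\qquad F_J^-\subseteq F_K^-.$$

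Moreover, either $b_J\le b_K-1$, or exactly the same rounds have been active in both runs. In the latter case the states are equal, and we say that the runs are *tied*.

If the current state of $K$ is not undone later, then $T(K)$ avoids $F_K^-$, and hence $F_J^-$. This gives

$$i\in T(K)\setminus K,\ \ i\notin X_J^+\quad\Longrightarrow\quad i\in J\setminus K,\ \ i\notin F_J^- .\tag{5.8}$$

The arguments in Steps 1 to 3 have mirror images, in which we exchange $J$ and $K$, the signs $+$ and $-$, low and high, and $b$ and $-b$. The mirror image of (5.8) says that $i\in J\setminus T(J)$ and $i\notin X_K^-$ imply $i\in J\setminus K$ and $i\notin F_K^+$. The resulting witnesses lie outside both targets, and they are heavy if they lie outside $\Pi$. By (5.6), it suffices to give one version of each argument.

*Step 1: The invariant.* Up to mirroring, (5.7) can only break if, in a $+$round that is active for and completed by both runs, $J$ matches the block $B$ and $K$ does not. Cap rounds obey (5.7) whenever all earlier rounds do.

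In this situation, the sets $Y=B\cap X_K^+$ and $Y'=B\cap X_J^+$ satisfy

$$|Y|>\theta(B)+\Delta b_K,\qquad |Y'|\le\theta(B)+\Delta b_J .$$

Thus $Y\setminus Y'$ is nonempty. Its elements lie in $F_K^+\subseteq F_J^+$, so they are witnesses by (5.8).

If the runs are not tied, one of these witnesses is heavy by (5.6). If they are tied, all conflicts are still unfrozen in both runs, while the witnesses are frozen in both. The witnesses are then early. Both cases contradict our assumption, so (5.7) holds.

*Preparation for Steps 2 and 3.* Suppose that some test has different outcomes. Consider the first one, and let $\mu$ denote its margin. Up to mirroring, $J$ passes and $K$ fails. If $K$ is high, then $J\prec K$ by rule 1 or 2. So assume that $K$ is low; we derive a contradiction.

For a $+$demand $D$ of the tested node, let $Y_D\subseteq D\cap(T(K)\setminus K)$ be the set from Lemma 4.1. Let $Y_D'=D\cap X_J^+$, taken at the time of the test. By (5.8), every $i\in Y_D\setminus Y'_D$ lies outside the current $F_J^-$, and it is a witness as soon as $i\in T(J)$. From (5.6) we get two facts.

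- (A) If $|Y'_D|\le\theta(D)+\Delta(\mu+b_J-1)$, then $Y_D\setminus Y_D'$ meets $\Pi$.
- (B) If $|Y'_D|\le\theta(D)+\Delta(\mu+b_J)$, then $Y_D\setminus Y_D'$ is nonempty. It meets $\Pi$ unless the runs are tied and this is the last failed test of $K$.

Since $J$ passes, some $D$ satisfies the hypothesis of (B).

*Step 2: The test belongs to the visited node $N$.* Then $J$ stops. Take $D$ as in (B). As $D\subseteq P^+(N)$, all elements of $Y_D\setminus Y'_D$ lie in $T(J)$ and are witnesses. None of them is heavy, so the runs are tied and this is the last failed test of $K$. By (R2), $K$ stops at $N$ in the common current state.

If $J$ stops in this state too, then $T(J)=T(K)$ and every witness is early. Otherwise, $J$ has undone step (i) of an active round, and $K$ stops in step (iii) of the same round. The two targets then differ exactly on $W$. In both runs, $W$ is the set of coordinates of depth $n+1$, so again every witness is early. This is a contradiction.

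*Step 3: The test belongs to a child $C$ of $N$.* Suppose that $t$ rounds have been completed. The run of $J$ now enters the $2r$ rounds of step 2(b) for $C$. During these rounds, its margins are at most $\mu-r-3$, and its bias differs from $b_J$ by at most $r$. Also, $F_J^-$ grows only inside $P^-(C)$, so $X_J^+\cap P^+(C)$ does not change. There are three cases.

First, suppose that $J$ stops during these rounds. It then passes a test of $N$, thanks to some $+$demand $D_0$ of $N$. The demand $D=D_0\cap P^+(C)$ of $C$ satisfies the hypothesis of (A). The elements of $Y_D\setminus Y'_D$ lie in $P^+(N)$ and never enter $F_J^-$. They belong to $T(J)$, so one of them is a heavy witness.

Second, suppose that $J$ matches a $+$block $D$ of $C$. Then $|Y'_D|\le\theta(D)+\Delta(b_J+r)$. Since $\mu\ge9r$, (A) applies. The elements of $Y_D\setminus Y_D'$ end up in $F_J^+$, so again there is a heavy witness.

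Third, suppose that $J$ completes all $2r$ rounds and matches no $+$block. Then all of $P^+(C)\setminus F_J^-$ enters $F_J^+$. With $D$ as in (B), we get a witness $i\in P^+(C)$. Since no witness is heavy, the runs were tied at the test, and $K$ stops in step 1 of $\mathrm{Visit}(C)$. Therefore

$$d_J(i)\le t+2r,\qquad d_K(i)\le t+1 .$$

By (4.4), $T(K)$ agrees with $T(J)$ at every coordinate that $J$ has frozen by the end of round $t+2r$. These include all of $P^+(C)$. A conflict $j$ thus has $d_J(j)>t+2r$ and $d_K(j)=n$. So $i$ is early, and all three cases are contradictory.

*Step 4: All tests have equal outcomes.* The runs have the same last failed test, say $\mathrm{Test}(N,\mu)$, and stop in the states they had there.

Suppose that $J$ is high and $K$ is low. Then some $+$demand $D$ has excess at most $\mu$ for $J$, and above $\mu$ for $K$. By (5.8) and (4.4), the nonempty set $(D\cap X_K^+)\setminus(D\cap X_J^+)$ consists of witnesses. If the runs are not tied, one of them is heavy. If they are tied, $T(J)=T(K)$, and all of them are early. So this situation cannot occur.

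If $J$ is low and $K$ is high, rule 1 gives $J\prec K$. Otherwise, both are low or both are high. If the runs are not tied, rule 3 gives $J\prec K$. If they are tied, every element of $J\setminus K$ would be an early witness. Hence $J\subsetneq K$, and rule 4 gives $J\prec K$. ∎

Together with Lemma 3.2, this yields the following.

**Corollary 5.1.** *For every choice of the blocks and of $\Pi$, there is a USO induced by a smooth, strongly convex function that has target $T(J)$ at every good vertex $J$. There is also such a USO that is inherited from the USO of a linear program with at most $2^n+n+1$ variables.*

## 6 The sink is hard to find

We first record two properties of the random blocks. Consider an inner node, a sign, and numbers $a_1,\dots,a_m\in\{0,\dots,r\}$ with sum at most $2r$. Let $\kappa_i$ be the number of indices $t$ such that coordinate $i$ lies in one of the first $a_t$ blocks of that sign of the $t$-th child.

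We call the blocks *regular* if every block has size at most $2\rho n$, and if for all such choices

$$\sum_{i=1}^n\max(0,\kappa_i-\ln n)\le\sqrt n .\tag{6.9}$$

**Lemma 6.1.** *The blocks are regular with probability at least $1-\exp(-n^{1/3})$.*

*Proof.* By Chernoff's bound, a block is too large with probability at most $\exp(-\rho n/3)$.

For a fixed choice, the $\kappa_i$ are independent, and

$$\mathrm E\,e^{\kappa_i}=\prod_{t=1}^m\big(1+a_t\rho(e-1)\big)\le e^{2\varphi(e-1)}\le2 .$$

Thus $\mathrm E\exp(\max(0,\kappa_i-\ln n))\le1+2/n$. By Markov's inequality, (6.9) fails with probability at most $e^{2-\sqrt n}$. There are at most $2m^k(r+1)^m=\exp(n^{1/20+o(1)})$ choices, and a union bound finishes the proof. ∎

Let $N_1,\dots,N_\nu$ be the nodes in postorder, so that children come in their order and before their parent. We have $q(n)+1\le m^{k-1}\le\nu\le m^k$. We show that each evaluation uncovers at most one further node.

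Fix $t\le\nu$, and let $\mathcal P$ consist of $N_t$ and its ancestors. The *$t$-truncated run* of $J$ is its run after deleting, at all nodes, the demands that stem from blocks of nodes in $\mathcal P$. Let $T_t(J)$ be its result.

In this run, the nodes of $\mathcal P$ have no demands, so their tests always fail. The run therefore never gets past a child in $\mathcal P$, and it never stops at a proper ancestor of $N_t$. Its states and test outcomes depend only on $J$ and the blocks of $N_1,\dots,N_{t-1}$. Its result may in addition depend on $P^+(N_t)$.

**Lemma 6.2.** *Fix $t$, the blocks of $N_1,\dots,N_{t-1}$, and a vertex $J$. Over the choice of the remaining blocks, the following event has probability at most $\exp(-n^{1/3})$: the blocks are regular, but $J$ is discarded or $T(J)\ne T_t(J)$.*

*Proof.* Additional demands can only turn a failed test into a passed one. It thus suffices to show that the tests failed by the truncated run still fail when the deleted demands are restored.

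We can stop checking after the first test of the first active cap round, if any, that occurs in a visit to a node of $\mathcal P$. Once this test has failed, all coordinates are frozen for good, and the result is determined.

Consider a failed test, of a node $N$, up to that point. Let $\ell+1$ be the level of the lowest node of $\mathcal P$ that is $N$ or an ancestor of $N$. We will find a sign $\pm$ and a set $Y\subseteq X^\pm$, both determined by the truncated run, with three properties:

- all undeleted $\pm$demands of $N$ have excess above the margin;
- $Y\subseteq P^\pm(N')$ for every $N'\notin\mathcal P$ that is $N$ or an ancestor of $N$;
- if the blocks are regular, then $|Y|\ge4\gamma^{\ell+1}n$.

*Case 1: $N\notin\mathcal P$.* As the test fails, some sign has the first property. Let $N'$ be the level-$\ell$ node that is $N$ or an ancestor of $N$. Its $r$ blocks of that sign give rise to $r$ disjoint undeleted demands of $N$. By (4.5), each contains more than $\theta_\ell/2$ elements of $X^\pm$. Let $Y$ consist of all these elements. Then

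$$|Y|\ge r\theta_\ell/2=\varphi\gamma^\ell n/2\ge4\gamma^{\ell+1}n .$$

In the two remaining cases, $N\in\mathcal P$, and the first two properties are vacuous.

*Case 2: No cap round has been active.* Each of the at most $k$ visits so far has had at most $2r$ active rounds of each sign. For regular blocks, at most $4kr\cdot2\rho n=n/2$ coordinates are frozen. Every unfrozen coordinate lies in $X^+$ or $X^-$. Let $Y$ be the larger of the two sets. Then $|Y|\ge n/4\ge4\gamma^{\ell+1}n$.

*Case 3: The test is the first one of the first active cap round.* Take the sign of this round, and let $Y=X^\pm$. In the current visit, between $r$ and $2r$ rounds of step 2(b) with this sign have been active. At most $m=r/2$ of them had a matched block.

By (4.5), each unmatched block contained more than $\theta_\ell/2$ elements of $X^\pm$ at the end of its round. These elements lie in $F^\pm$, so they are still in $X^\pm$. Counting incidences with (6.9) gives

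$$|Y|\ln n+\sqrt n\ \ge\ r\theta_\ell/4=\varphi\gamma^\ell n/4 .$$

Hence $|Y|\ge\varphi\gamma^\ell n/(8\ln n)\ge4\gamma^{\ell+1}n$.

Now assume that $Y$ has the stated size. Consider a deleted $\pm$demand of $N$ that stems from a block of level $j\ge\ell+1$. The set $Y$ does not depend on the blocks of the nodes in $\mathcal P$. So the demand contains each element of $Y$ independently, with probability

$$\rho\varphi^{j-\ell-1}\ge\rho\gamma^{j-\ell-1}.$$

The expected number of such elements is at least $4\theta_j$. By Chernoff's bound, their number is below $2\theta_j$ with probability at most $\exp(-\theta_k/2)$. If this happens for no deleted $\pm$demand, the test still fails, by (4.5).

A union bound over at most $n^2$ pairs of a test and a demand completes the proof. ∎

*Proof of Theorems 1.1 and 1.2.* Choose the blocks at random. Independently, choose $\Pi$ uniformly among the subsets of $[n]$. Take either of the two USO from Corollary 5.1.

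By averaging, it suffices to consider a deterministic algorithm. We let it evaluate its output as well, so that it makes at most $q(n)+1\le\nu$ evaluations.

Consider the experiment in which its $t$-th query $J_t$ is answered by $T_t(J_t)$. By induction, $J_t$ depends only on the blocks of $N_1,\dots,N_{t-1}$. By Lemmas 6.1 and 6.2, except with probability $(\nu+1)\exp(-n^{1/3})$, no $J_t$ is discarded and $T_t(J_t)=T(J_t)$ for all $t$.

The vertices $J_t$ and their runs are independent of $\Pi$. By Hoeffding's inequality, a given counted set is unbalanced with probability at most

$$2\exp(-\Delta^2/8n)=2\exp(-n^{1/5}/8).$$

The probability that some $J_t$ is not good, or is not answered by $T(J_t)$, is therefore at most

$$(\nu+1)\exp(-n^{1/3})+2\nu n^2\exp(-n^{1/5}/8)\le\exp(-n^{1/6}).$$

Outside this event, the experiment coincides with the execution of the algorithm on the USO. By Lemma 4.1, none of the evaluated vertices is the sink. ∎

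## 7 Discussion

The main question remains open: can the sink of an LP-induced USO be found in polynomial time by vertex evaluations alone? Our results restrict the form of a positive answer. Its analysis cannot rest on convexity alone, and it must use a property that is lost under inheritance. The linearity of the gradient is one such property. The Holt–Klee condition [5], which Gärtner and Schurr proposed as a starting point, is another candidate; we do not claim that our orientations satisfy it.

Our functions are obtained by interpolating up to $2^n$ points at very different scales. It would be interesting to know whether hard instances exist among convex polynomials of small degree.

The proof depends on the algorithm seeing only signs, since the weights in Lemma 3.2 would reveal $\Pi$ at once. We do not know how many calls are needed to solve (1.1) exactly when the oracle returns the vectors $x^*(J)$ and $\nabla f(x^*(J))$.

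Finally, our exponent is smaller than that of [2] by a factor of order $\log\log n$, because the tolerance drops by a polylogarithmic factor from each level to the next. We do not know whether this loss can be avoided.
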